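\documentclass[11pt]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Or}{\mathsf{O}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tilO}{\widetilde{O}}
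\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Oracle-Efficient Policy Optimization with Near-Optimal Regret\\
for Adversarial MDPs and Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic Markov decision processes (MDPs) with adversarial losses and bandit feedback when the state space is too large to enumerate. The learner competes with an arbitrary finite policy class $\Pi$, which it searches through an offline optimization oracle.
With horizon one, this is the contextual bandit problem with i.i.d.\ contexts and adversarial losses. Even there, the best oracle-efficient regret bound we know of is of order $T^{2/3}$ after $T$ rounds, while exponential weights attains $\sqrt T$.
We close this gap by following the leader on a resampled history in which some past episodes are replaced by simulated episodes with unit loss.
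For known transitions, the algorithm has regret $\tilO(H\sqrt{CT\log|\Pi|})$ with high probability against an adaptive adversary, where $H$ is the horizon and $C$ is the coverability of $\Pi$. This is optimal up to logarithmic factors and requires no structure on the losses.
For contextual bandits with $A$ actions and sample access to the context distribution, the bound is $\tilO(\sqrt{AT\log|\Pi|})$.
We also obtain $\sqrt T$ regret, with no explicit dependence on the number of states, given only a generative model and in linear-mixture MDPs with unknown transitions.
\end{abstract}

\section{Introduction}
We consider online learning in episodic MDPs whose losses are chosen by an adversary.
In each of $T$ episodes, the learner runs a policy for $H$ steps and sees losses only along its own trajectory. Its performance is measured by the regret against the best fixed policy.

A central question is whether optimal regret requires expensive computation.
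For tabular MDPs with $S$ states and $A$ actions, the sharpest bounds were first obtained by optimizing over all occupancy measures \citep{zimin13,jin20}.
\citet{li26a} matched the bound of \citet{jin20} with local policy updates, removing a factor of $H$ from \citet{luo21}.
The minimax rate $\widetilde\Theta(H\sqrt{SAT})$ for unknown transitions has since been attained \citep{li26b,zhang26}.
In all these results, both the regret and the running time are polynomial in $S$.

Policy optimization is mostly used where this is unaffordable. The states cannot be listed, the learner works with a policy class $\Pi$, and the available tool is a solver that finds the best policy in $\Pi$ for a given loss.
An algorithm is \emph{oracle-efficient} if it runs in polynomial time when a call to such a solver counts as one step.

Here the gap between efficient and inefficient algorithms lies in the exponent of $T$, and it appears already for $H=1$.
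That case is the contextual bandit problem with i.i.d.\ contexts and adversarial losses.
Exp4 has regret $O(\sqrt{AT\log|\Pi|})$ but enumerates $\Pi$ \citep{auer02}.
Given sample access to the context distribution, oracle-efficient algorithms attain $T^{3/4}$ \citep{rakhlin16} and $T^{2/3}$ \citep{syrgkanis16,banihashem23}. These works leave the rate $\sqrt T$ open.
We therefore ask:
\begin{center}
\emph{Is offline policy optimization enough for optimal regret\\ under adversarial losses and bandit feedback?}
\end{center}

\subsection{Contributions of this paper}
We show that it is, up to logarithmic factors, when the transitions are known.
Our algorithm has regret $\tilO(H\sqrt{CT\log|\Pi|})$ with high probability, where $C$ is the coverability of $\Pi$ (Theorem~\ref{thm:known}).
The losses are arbitrary and may be chosen adaptively. The class $\Pi$ need not satisfy any realizability or closure condition.

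For contextual bandits, this gives regret $\tilO(\sqrt{AT\log|\Pi|})$ (Corollary~\ref{cor:cb}).
To our knowledge, it is the first oracle-efficient $\sqrt T$ bound for this problem; see Table~\ref{tab:cb}.
The result extends to unknown and adversarially varying context distributions that are dominated by a reference distribution.

We also weaken the knowledge of the transitions in two ways (Table~\ref{tab:mdp}).
With only a generative model, the same bound holds with $C$ replaced by the spanning capacity of $\Pi$ (Theorem~\ref{thm:gen}).
With no access to the true transitions beyond the episodes themselves, the algorithm can be combined with any model estimator that changes its output rarely (Theorem~\ref{thm:unknown}). We construct such an estimator for linear-mixture MDPs (Theorem~\ref{thm:lm}).

\begin{table}[t]
\centering\small
\caption{Contextual bandits with i.i.d.\ contexts and adversarial losses. All the oracle-efficient algorithms use samples from the context distribution. Factors of $\log T$ are omitted.}\label{tab:cb}
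\begin{tabular}{@{}lcc@{}}
\toprule
Reference & Regret & Oracle-efficient\\
\midrule
\citet{auer02} & $\sqrt{AT\log|\Pi|}$ & no\\
\citet{rakhlin16} & $A^{1/2}T^{3/4}(\log|\Pi|)^{1/4}$ & yes\\
\citet{syrgkanis16} & $(AT)^{2/3}(\log|\Pi|)^{1/3}$ & yes\\
\citet{banihashem23} & $T^{2/3}(A\log|\Pi|)^{1/3}$ & yes\\
\midrule
\textbf{This work} & $\sqrt{AT\log|\Pi|}$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\centering\small
\caption{Our oracle-efficient bounds for MDPs, up to logarithmic factors.}\label{tab:mdp}
\begin{tabular}{@{}lcc@{}}
\toprule
Transitions & Regret & Result\\
\midrule
Known, coverability $C$ & $H\sqrt{CT\log|\Pi|}$ & Theorem~\ref{thm:known}\\
Generative model, spanning capacity $\mathfrak C(\Pi)$ & $H\sqrt{\mathfrak C(\Pi)T\log|\Pi|}$ & Theorem~\ref{thm:gen}\\
Unknown linear mixture with $d$ parameters & $H^2\sqrt{CTd(d+\log|\Pi|)}$ & Theorem~\ref{thm:lm}\\
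\bottomrule
\end{tabular}
\end{table}

The algorithm follows a perturbed leader, and the new ingredient is the perturbation.
The earlier algorithms in Table~\ref{tab:cb} add noise calibrated to the largest possible importance weight $1/\gamma$. This leads at best to a trade-off $\sqrt{T/\gamma}+\gamma T$, and hence to $T^{2/3}$.
We instead re-simulate the learner's own past episodes, assign them loss one, and importance-weight them like real data.
Each state-action pair then receives noise on the same scale as its actual estimation error.

The analysis bounds the instability of the leader by the amount it overfits these \emph{pseudo-losses}.
Because they are nonnegative, the overfitting is controlled by a second moment, however large the weights are.
Their mean also supplies an exploration bonus, which pays for model error when the transitions are unknown.

\section{Related work}
\paragraph{Adversarial MDPs.}
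Besides the tabular results above, \citet{kulkarni26} obtain the optimal dependence on $S$ by delaying the feedback.
Efficient algorithms for large state spaces have relied on linear losses.
\citet{liu26} attain $\sqrt T$ regret in linear MDPs, and \citet{liu24} give an oracle-efficient $T^{4/5}$ bound in low-rank MDPs.
For linear-mixture transitions and arbitrary losses, the bounds of \citet{li24} and \citet{li26a} are polynomial in $S$. Some such dependence is unavoidable for them, since they compete with all policies.

\paragraph{Oracle-efficient online learning.}
When contexts and losses are jointly i.i.d., oracle-efficient $\sqrt T$ regret is known \citep{dudik11,agarwal14}.
For fully adversarial online learning, an optimization oracle does not suffice in general \citep{hazan16}.
The works in Table~\ref{tab:cb} treat the intermediate case by sampling hypothetical future contexts. They need only the optimal value from the oracle, whereas we use an optimal policy, as do \citet{agarwal14}.
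Under full information, \citet{block22} and \citet{haghtalab22} perturb the leader with synthetic samples. The link between stability and generalization on those samples appears in \citet{haghtalab22}.

\paragraph{Resampling and coverage.}
We build on follow-the-perturbed-leader \citep{kalai05}, dropout perturbations \citep{vanerven14}, and implicit exploration \citep{neu15}.
\citet{kveton19} use a bootstrap with pseudo-rewards in stochastic bandits.
Coverability is due to \citet{xie23}, and spanning capacity to \citet{jia23}.
Observing one state-action pair drawn from a known policy-dependent distribution is an instance of mediator feedback, which \citet{eldowa24} analyze with exponential weights over $\Pi$.

\section{Preliminaries}\label{sec:prelim}
An episodic MDP has a state space $\mathcal S$, partitioned into layers $\mathcal S_0,\dots,\mathcal S_{H-1}$, and an action set $\mathcal A$ of size $A$.
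An episode starts from a state drawn from a distribution $P_0$ on $\mathcal S_0$. The kernel $P$ moves from each layer to the next, and from the last layer to a terminal state.
We write $\calE=\mathcal S\times\mathcal A$ and $e=(s,a)$.
We take $\mathcal S$ finite to avoid questions of measurability; its size plays no role.

Let $\Pi$ be a finite class of Markov policies. Let $q^\pi(e)$ be the probability that $\pi$ visits $e$, and put $V^\pi(\ell)=\ip{q^\pi,\ell}$.
The vector $p^\pi=q^\pi/H$ is the distribution of the pair visited at a uniformly random step.
A \emph{mixture} is a distribution on $\Pi$ from which one policy is drawn at the start of an episode. The quantities $q^\pi$, $p^\pi$ and $V^\pi$ extend to mixtures by averaging.

In episode $t$, the adversary chooses $\ell_t:\calE\to[0,1]$ as a possibly randomized function of everything that happened in earlier episodes.
The learner then executes a mixture $\pi_t$ and observes its trajectory and the losses on it. The regret is
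\[
\Reg_T=\sum_{t=1}^TV^{\pi_t}(\ell_t)-\min_{\pi\in\Pi}\sum_{t=1}^TV^\pi(\ell_t).
\]

\paragraph{Additional notation.}
Let $\one_e$ be the unit vector at $e$ and $\ind\{\cdot\}$ the indicator of an event. The symbol $\lesssim$ hides universal constants.
We write $\TV$ for total variation distance and $\Hel^2(p,r)=\sum_x(\sqrt{p(x)}-\sqrt{r(x)})^2$, so that $\TV\le\Hel$.
For $\delta\in(0,1)$, put
\[
\iota=\log(3|\Pi|/\delta),\qquad \Lambda=\log(3T).
\]
The $\sigma$-algebra $\calF_t$ is generated by the first $t-1$ episodes and $\ell_t$, and $\calG_t$ is generated by $\calF_t$ and $\pi_t$.

\subsection{Access to the model and the policy class}
\begin{assumption}[Access with constant $C$]\label{ass:access}
There is $\mu:\calE\to\R_{\ge0}$ with $p^\pi\le\mu$ for all $\pi\in\Pi$ and $\sum_e\mu(e)\le C$, where $C$ is known. Define
\[
f^\pi(e)=p^\pi(e)/\mu(e)\in[0,1],
\]
with $0/0=0$. The learner can
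\begin{enumerate}
\item[(i)] simulate an episode of a given $\pi\in\Pi$, without losses;
\item[(ii)] evaluate $f^\pi(e)$ for given $\pi$ and $e$;
\item[(iii)] obtain $\Or(c)\in\arg\min_{\pi\in\Pi}\ip{f^\pi,c}$ for a vector $c\in\R_{\ge0}^{\calE}$ given by its nonzero entries. Ties are broken by a fixed rule.
\end{enumerate}
\end{assumption}
The oracle in (iii) finds the best policy in $\Pi$ for the known loss $c/\mu$.
The smallest possible constant is $\sum_e\max_\pi p^\pi(e)$. It lies between $1$ and $\min\{|\calE|/H,|\Pi|\}$, and it is the coverability of \citet{xie23} with an average over layers in place of a maximum.

In a contextual bandit, we have $H=1$ and take $\mu(s,a)=P_0(s)$. Then $C=A$ and $f^\pi(s,a)=\pi(a\mid s)$.
Item (i) is sample access to the contexts, and (iii) is the usual cost-sensitive classification oracle. The values $P_0(s)$ are never needed.

More generally, suppose that a random observed context selects one of many tabular MDPs, each with at most $S'$ states. Take $\mu$ equal to the probability of the context divided by $H$. Then $C=S'A/H$ for every kernel, and (ii) is dynamic programming within one context.

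\section{Pseudo-losses}\label{sec:pseudo}
This section defines the perturbation and records the two properties that we use.
Fix $\gamma\in[1/T,1]$. For the mixture $\pi_t$, define
\begin{equation}\label{eq:weights}
f_t=f^{\pi_t},\qquad
\alpha_t(e)=\frac{f_t(e)}{f_t(e)+\gamma},\qquad
w_t(e)=\min\Bigl\{w\in\{1,2,4,\dots\}: w\ge\frac1{f_t(e)+\gamma}\Bigr\}.
\end{equation}
Thus $w_t(e)$ is a rounded importance weight. It satisfies $w_t(e)\le2/(f_t(e)+\gamma)$ and takes at most $2+\log_2T$ values.

A \emph{pseudo-loss} $\widetilde\ell_t$ for episode $t$ is generated as follows. Simulate an episode of $\pi_t$, and let $e$ be the pair visited at a uniformly random step. With probability $1/\bigl(w_t(e)(f_t(e)+\gamma)\bigr)$, output $w_t(e)\one_e$; otherwise output $0$.
Since $e$ has distribution $\mu f_t$,
\begin{equation}\label{eq:pseudo}
\Pr\bigl(\widetilde\ell_t=w_t(e)\one_e\bigr)=\frac{\mu(e)\alpha_t(e)}{w_t(e)}\qquad\text{for every }e\in\calE.
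\end{equation}
Once $\pi_t$ is stored, independent copies of $\widetilde\ell_t$ can be generated at any later time.

\subsection{Relation to exploration bonuses}\label{sec:bonus}
By \eqref{eq:pseudo} and $\sum_ep^\pi(e)=1$, the expected pseudo-loss of a policy is
\begin{equation}\label{eq:bonus}
\E\bigl[\ip{f^\pi,\widetilde\ell_t}\mid\pi_t\bigr]=\sum_ep^\pi(e)\alpha_t(e)=1-b_t(\pi),
\qquad b_t(\pi):=\sum_ep^\pi(e)\frac{\gamma}{f_t(e)+\gamma}.
\end{equation}
The constant $1$ does not affect which policy is best. The pseudo-losses therefore act as centered noise, although they are nonnegative, together with a bonus $b_t(\pi)$ for policies that $\pi_t$ covers poorly.
As with the regularized $Q$-functions of \citet{li26a}, the bonus is never computed explicitly.

\subsection{Relation to the stability of the leader}
Let $\Psi(c)=\min_{\pi\in\Pi}\ip{f^\pi,c}$, a concave and nondecreasing function. For $w>0$, define the \emph{influence} of a loss $w$ at $e$ by
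\[
I(c,e,w)=f^{\Or(c)}(e)-\frac{\Psi(c+w\one_e)-\Psi(c)}{w}.
\]
Evaluating each of the two minima at the minimizer of the other gives
\[
wf^{\Or(c+w\one_e)}(e)\le\Psi(c+w\one_e)-\Psi(c)\le wf^{\Or(c)}(e).
\]
Hence
\begin{equation}\label{eq:influence}
0\le I(c,e,w)\le f^{\Or(c)}(e)-f^{\Or(c+w\one_e)}(e)\le f^{\Or(c)}(e)\le1.
\end{equation}
By concavity, for $0\le v\le w$ we also have
\begin{equation}\label{eq:concave}
v\bigl(f^{\Or(c)}(e)-I(c,e,w)\bigr)\le\Psi(c+v\one_e)-\Psi(c)\le vf^{\Or(c)}(e).
\end{equation}
The difference in \eqref{eq:influence} compares the leader at $e$ before and after $e$ is added to its training data. Averaged over pseudo-losses, it is a generalization error. By \eqref{eq:concave}, the same quantity controls the effect of any real loss of size at most $w$.

\section{Main algorithm}\label{sec:algorithm}
\begin{algorithm}[t]
\caption{Policy optimization with pseudo-losses}\label{alg}
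\DontPrintSemicolon
\KwIn{$T$, $C$, $\delta\in(0,1)$, and $\gamma\in[1/T,1]$. Set $M=\lceil(4/\gamma)\log(CT/\delta)\rceil$.}
\For{$t=1,\dots,T$}{
  \For{$j=1,\dots,M$, with fresh randomness each time}{
    For each $\tau<t$ independently, draw $\xi_\tau$ uniformly from $\{\mathsf{keep},\mathsf{drop},\mathsf{fake}\}$, and draw an independent pseudo-loss $\widetilde\ell_\tau$.\;
    Set $c=\sum_{\tau<t}\bigl(\ind\{\xi_\tau=\mathsf{keep}\}\,\widehat\ell_\tau+\ind\{\xi_\tau=\mathsf{fake}\}\,\widetilde\ell_\tau\bigr)$ and $\pi_{t,j}=\Or(c)$.\;
  }
  Let $\pi_t$ be the uniform mixture of $\pi_{t,1},\dots,\pi_{t,M}$. Store it and execute it.\;
  Let $e_t$ be the pair visited at a uniformly random step, and store
  $\displaystyle\widehat\ell_t=\frac{\ell_t(e_t)}{f_t(e_t)+\gamma}\,\one_{e_t}$.\;
}
\end{algorithm}

\subsection{Algorithm design}
Algorithm~\ref{alg} produces a policy by resampling its history. Each past episode is kept, dropped, or replaced by a pseudo-loss, and the oracle is called on the result.
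The algorithm plays the average of $M$ such policies, so that its importance weights can be computed exactly. It uses only one observed loss per episode.

Episode $t$ requires $M$ oracle calls on vectors with fewer than $t$ nonzero entries, at most $Mt$ simulated episodes, and $O(M^2t)$ evaluations of $f^\pi(e)$.
With the tuning below, $M=\tilO(\sqrt{CT/\iota})$. Neither $\mathcal S$ nor $\Pi$ is enumerated.

\subsection{Regret upper bounds}
We may assume $C\iota\le T$, since otherwise the next bound follows from $\Reg_T\le HT$.

\begin{theorem}\label{thm:known}
Under Assumption~\ref{ass:access}, Algorithm~\ref{alg} with $\gamma=\sqrt{\iota/(CT)}$ satisfies, with probability at least $1-3\delta$,
\[
\Reg_T\lesssim H\sqrt{CT\log(3|\Pi|/\delta)}\;\log(3T).
\]
\end{theorem}

For contextual bandits, we state the result in terms of the realized contexts $s_t$ and actions $a_t$. An adversary who chooses losses after seeing $s_t$ is covered, because $\ell_t$ is an arbitrary function of the context.

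\begin{corollary}\label{cor:cb}
Let $H=1$, let $\Pi$ consist of maps from contexts to actions, and put
\[
R_T=\sum_{t=1}^T\ell_t(s_t,a_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(s_t,\pi(s_t)).
\]
Suppose the learner has a cost-sensitive classification oracle for $\Pi$ and sample access to $P_0$.
\begin{enumerate}
\item[(a)] If the contexts are i.i.d.\ from $P_0$, then Algorithm~\ref{alg} attains $R_T\lesssim\sqrt{AT\iota}\,\log(3T)$ with probability at least $1-4\delta$.
\item[(b)] Suppose instead that $s_t\sim P_{0,t}$, where $P_{0,t}$ is unknown, is chosen by the adversary together with $\ell_t$, and satisfies $P_{0,t}\le P_0/\sigma$ for a known $\sigma\in(0,1]$. Then an oracle-efficient algorithm, with running time polynomial also in $1/\sigma$, attains $R_T\lesssim\sqrt{AT\iota/\sigma}\,\log(3T/\sigma)$ with probability at least $1-5\delta$.
\end{enumerate}
\end{corollary}

Occupancy ratios can be hard to compute in a large MDP. The next result needs only a \emph{generative model}, which samples from $P_0$ and from $P(\cdot\mid s,a)$ for any given pair.
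For a class of deterministic policies, the \emph{spanning capacity} $\mathfrak C(\Pi)$ is the largest number of pairs in one layer of a deterministic MDP that are visited by some policy in $\Pi$ \citep{jia23}.
A \emph{policy search oracle} receives query access to deterministic MDPs $\omega_i$, together with pairs $e_i$ and weights $c_i\ge0$. It returns a minimizer over $\Pi$ of $\sum_ic_i\ind\{\pi\text{ visits }e_i\text{ in }\omega_i\}$.
This is the optimization problem in the policy search methods of \citet{kearns99} and \citet{ng00}.

\begin{theorem}\label{thm:gen}
Let $\Pi$ consist of deterministic policies, and let $\mathfrak C(\Pi)$ be known. Given a generative model and a policy search oracle, an oracle-efficient algorithm attains $\Reg_T\lesssim H\sqrt{\mathfrak C(\Pi)T\iota}\,\log(3T)$ with probability at least $1-3\delta$.
\end{theorem}

Theorems~\ref{thm:known} and~\ref{thm:gen} are optimal in the worst case up to logarithmic factors.
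For $N\ge A\ge2$ and $T\ge A\log N/\log A$, there are contextual bandits with uniformly distributed contexts and at most $N$ policies on which every algorithm has expected regret $\Omega(\sqrt{AT\log N/\log A})$ \citep{agarwal12}.
Append $H-1$ layers that remember the first state-action pair and repeat its loss, and let all policies take the same action there. This multiplies the regret by $H$ and keeps both $C$ and $\mathfrak C(\Pi)$ at most $A$.
For a tabular MDP and the class of all deterministic policies, however, $\log|\Pi|=S\log A$, and the tabular algorithms give better bounds.

\subsection{Regret analysis}\label{sec:analysis}
We prove a stronger statement, which Section~\ref{sec:lm} will also use. It allows the real episodes to follow a kernel different from the one in Assumption~\ref{ass:access}.
In this subsection, $p^\pi$, $\mu$ and $f^\pi$ refer to the kernel given to the algorithm. Let $r_t$ be the true distribution of $e_t$ given $\calG_t$, and put
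\[
\varepsilon_t=\Hel^2(r_t,p^{\pi_t}).
\]

\begin{proposition}\label{prop:master}
With probability at least $1-3\delta$, Algorithm~\ref{alg} satisfies, for all $n\le T$ and $\pi\in\Pi$,
\[
\sum_{t=1}^n\ip{p^{\pi_t}-p^\pi,\ell_t}+\frac12\sum_{t=1}^nb_t(\pi)
\lesssim\Lambda\sqrt{Cn\iota}+\gamma Cn+\frac1\gamma\Bigl(\iota+\sum_{t=1}^n\varepsilon_t\Bigr).
\]
\end{proposition}

Theorem~\ref{thm:known} follows by taking $n=T$, using $\varepsilon_t=0$ and $b_t(\pi)\ge0$, and multiplying by $H$.

For the proof, let $c_t$ be a fresh copy of the vector $c$ in episode $t$, used only in the analysis.
We write $\bE$ for the expectation over the variables $(\xi_\tau,\widetilde\ell_\tau)$ that define this copy, with the whole actual run held fixed. Define
\begin{align*}
g_t(e)&=\bE\bigl[f^{\Or(c_t)}(e)\bigr],\\
z_t(e)&=\bE\Bigl[\Psi\Bigl(c_t+\frac{\ell_t(e)}{f_t(e)+\gamma}\one_e\Bigr)-\Psi(c_t)\Bigr],\\
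\beta_t&=\sum_e\mu(e)\alpha_t(e)\,\bE\bigl[I(c_t,e,w_t(e))\bigr].
\end{align*}
Then $g_t=\E[f_t\mid\calF_t]$ and $\sum_e\mu(e)g_t(e)=1$. The quantity $\beta_t$ is the stability term.

The pairs at which the $M$ sampled policies substantially underestimate $g_t$ form the set
\[
\calB_t=\{e:g_t(e)>2(f_t(e)+\gamma)\},\qquad\text{with mass}\qquad\rho_t=\sum_{e\in\calB_t}\mu(e).
\]
If $e\in\calB_t$, then $g_t(e)>2\gamma$ and $f_t(e)<g_t(e)/2$. By Lemma~\ref{lem:conc}(c), this has probability at most $\exp(-M\gamma/4)\le\delta/(CT)$ for each $e$. Markov's inequality now gives
\begin{equation}\label{eq:rho}
\sum_{t=1}^T\rho_t\le1\qquad\text{with probability at least }1-\delta.
\end{equation}
Splitting the sum according to membership in $\calB_t$, we also have
\begin{equation}\label{eq:ownbonus}
\sum_e\mu(e)g_t(e)\bigl(1-\alpha_t(e)\bigr)\le2\gamma C+\rho_t.
\end{equation}

We decompose $\sum_{t\le n}\ip{p^{\pi_t}-p^\pi,\ell_t}$ as
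\begin{equation}\label{eq:decomp}
\underbrace{\sum_{t=1}^n\bigl(\ip{p^{\pi_t},\ell_t}-z_t(e_t)\bigr)}_{\textsc{Bias}_1}
+\underbrace{\sum_{t=1}^n\bigl(z_t(e_t)-\ip{f^\pi,\widehat\ell_t}\bigr)}_{\textsc{Reg}}
+\underbrace{\sum_{t=1}^n\bigl(\ip{f^\pi,\widehat\ell_t}-\ip{p^\pi,\ell_t}\bigr)}_{\textsc{Bias}_2}.
\end{equation}
The two bias terms are handled by martingale arguments in Appendix~\ref{app:main}.

\begin{lemma}[Bound on $\textsc{Bias}_1$]\label{lem:bias1}
With probability at least $1-\delta$, for all $n\le T$,
\[
\textsc{Bias}_1\le\sum_{t=1}^n\Bigl(\beta_t+2\rho_t+\frac{\varepsilon_t}\gamma\Bigr)+8\gamma Cn+\frac\iota\gamma.
\]
\end{lemma}

\begin{lemma}[Bound on $\textsc{Bias}_2$]\label{lem:bias2}
With probability at least $1-\delta$, for all $n\le T$ and $\pi\in\Pi$,
\[
\textsc{Bias}_2\le\sum_{t=1}^n\Bigl(\frac{b_t(\pi)}2+\frac{8\varepsilon_t}\gamma\Bigr)+\frac{6\iota}\gamma.
\]
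\end{lemma}

The remaining two lemmas hold for every realization of the run.

\begin{lemma}[Bound on $\textsc{Reg}$]\label{lem:reg}
For all $n\le T$ and $\pi\in\Pi$,
\[
\textsc{Reg}\le\sum_{t=1}^n\bigl(\beta_t+\rho_t-b_t(\pi)\bigr)+2\gamma Cn.
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\bE[\Psi(c_t)]$, so that $\Phi_1=0$.
The vector $c_{t+1}$ is distributed as $c_t$ plus an independent increment, which is $\widehat\ell_t$, $0$ or $\widetilde\ell_t$ with probability $1/3$ each.
By \eqref{eq:pseudo}, the definition of $I$, and \eqref{eq:ownbonus},
\[
3(\Phi_{t+1}-\Phi_t)=z_t(e_t)+\sum_e\mu(e)\alpha_t(e)g_t(e)-\beta_t
\ge z_t(e_t)+1-2\gamma C-\rho_t-\beta_t.
\]
On the other hand, $\Psi(c)\le\ip{f^\pi,c}$ and \eqref{eq:bonus} give
\[
3\Phi_{n+1}\le\sum_{t=1}^n\bigl(\ip{f^\pi,\widehat\ell_t}+1-b_t(\pi)\bigr).
\]
Sum the first display over $t\le n$ and compare it with the second.
\end{proof}

The next lemma is the main step.

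\begin{lemma}[Stability]\label{lem:stab}
For all $n\le T$,
\[
\sum_{t=1}^n\beta_t\lesssim\Lambda\sqrt{Cn\iota}+\sum_{t=1}^n\rho_t.
\]
\end{lemma}

\begin{proof}
Fix $t$ and a number $\lambda\ge1$. Abbreviate $\widehat\pi=\Or(c_t)$ and $I(e)=I(c_t,e,w_t(e))$. For $\tau<t$, put $\chi_\tau(e)=\ind\{w_\tau(e)=w_t(e)\}$, and define
\[
k_t(e)=\sum_{\tau<t}\alpha_\tau(e)\chi_\tau(e),\qquad
K(e)=\sum_{\tau<t}\alpha_\tau(e)\chi_\tau(e)\,\ind\{\xi_\tau=\mathsf{drop}\}.
\]
Thus $k_t(e)$ is a weighted count of the earlier episodes in which $e$ had its current weight, and $K(e)$ counts those among them that were dropped. Let
\[
\calU=\{e\notin\calB_t:k_t(e)\ge\lambda\},\qquad
\kappa(e)=\begin{cases}\lambda\alpha_t(e)/k_t(e),&e\in\calU,\\0,&e\notin\calU.\end{cases}
\]
The function $\kappa$ takes values in $[0,1]$ and is not random under $\bE$. For $\pi\in\Pi$, define
\begin{gather*}
X_\tau(\pi)=\ip{\kappa\chi_\tau f^\pi,\widetilde\ell_\tau}\ge0,\qquad
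m_\tau(\pi)=\bE[X_\tau(\pi)]=\sum_e\mu(e)\alpha_\tau(e)\kappa(e)\chi_\tau(e)f^\pi(e),\\
Z(\pi)=\sum_{\tau<t}\Bigl(\ind\{\xi_\tau=\mathsf{drop}\}\,m_\tau(\pi)-\ind\{\xi_\tau=\mathsf{fake}\}\,X_\tau(\pi)\Bigr).
\end{gather*}
Note that $m_\tau(\pi)\le\sum_ep^\pi(e)=1$. The process $Z$ has mean zero at each fixed $\pi$. We bound $\bE[Z(\widehat\pi)]$ from below and from above.

\emph{Step 1: influence forces overfitting.}
Let $c^{-\tau}$ be $c_t$ without its $\tau$-th summand. It is independent of $(\xi_\tau,\widetilde\ell_\tau)$, and it equals $c_t$ when $\xi_\tau=\mathsf{drop}$.
We use \eqref{eq:pseudo}, the equality $w_\tau(e)=w_t(e)$ when $\chi_\tau(e)=1$, and the fact that $\mathsf{fake}$ and $\mathsf{drop}$ are equally likely. This gives
\begin{align*}
\bE\bigl[\ind\{\xi_\tau=\mathsf{fake}\}X_\tau(\widehat\pi)\bigr]
&=\frac13\sum_e\mu(e)\alpha_\tau(e)\kappa(e)\chi_\tau(e)\,\bE\bigl[f^{\Or(c^{-\tau}+w_t(e)\one_e)}(e)\bigr]\\
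&=\bE\Bigl[\ind\{\xi_\tau=\mathsf{drop}\}\sum_e\mu(e)\alpha_\tau(e)\kappa(e)\chi_\tau(e)f^{\Or(c_t+w_t(e)\one_e)}(e)\Bigr].
\end{align*}
Summing over $\tau$ and applying \eqref{eq:influence}, we obtain
\begin{align}
\bE[Z(\widehat\pi)]
&=\bE\Bigl[\sum_e\mu(e)\kappa(e)K(e)\bigl(f^{\widehat\pi}(e)-f^{\Or(c_t+w_t(e)\one_e)}(e)\bigr)\Bigr]\notag\\
&\ge\lambda\sum_{e\in\calU}\mu(e)\alpha_t(e)\,\bE\Bigl[\frac{K(e)}{k_t(e)}I(e)\Bigr].\label{eq:lower}
\end{align}

\emph{Step 2: the leader cannot overfit much.}
Fix $\pi$ and omit it from the notation. We use $\exp(m)\le1+m+m^2$ for $m\in[0,1]$, $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, and $m_\tau^2\le\bE[X_\tau^2]$. By independence,
\[
\bE[\exp(Z)]=\prod_{\tau<t}\frac{1+\exp(m_\tau)+\bE[\exp(-X_\tau)]}3
\le\exp\Bigl(\frac12\sum_{\tau<t}\bE[X_\tau^2]\Bigr).
\]
No upper bound on $X_\tau$ is needed here. By \eqref{eq:pseudo} and $(f^\pi)^2\le f^\pi$, the exponent is at most
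\[
v(\pi):=\frac12\sum_e\mu(e)\kappa(e)^2k_t(e)w_t(e)f^\pi(e).
\]
Jensen's inequality therefore yields
\[
\bE\bigl[Z(\widehat\pi)-v(\widehat\pi)\bigr]\le\log\sum_{\pi\in\Pi}\bE\bigl[\exp(Z(\pi)-v(\pi))\bigr]\le\log|\Pi|.
\]
For $e\in\calU$, we have $w_t(e)\,\bE[f^{\widehat\pi}(e)]=w_t(e)g_t(e)\le4$. Together with $\alpha_t^2\le\alpha_t$, this gives
\begin{equation}\label{eq:upper}
\bE[Z(\widehat\pi)]\le\log|\Pi|+2\lambda^2\sum_{e\in\calU}\frac{\mu(e)\alpha_t(e)}{k_t(e)}.
\end{equation}

\emph{Step 3: the bound for one episode.}
The variable $K(e)$ has mean $k_t(e)/3$ and variance at most $2k_t(e)/9$.
For $e\in\calU$, Chebyshev's inequality shows that $K(e)<k_t(e)/6$ with probability at most $8/k_t(e)$. Since $0\le I(e)\le1$,
\[
\bE[I(e)]\le6\,\bE\Bigl[\frac{K(e)}{k_t(e)}I(e)\Bigr]+\frac8{k_t(e)}.
\]
By \eqref{eq:lower} and \eqref{eq:upper}, the pairs in $\calU$ thus contribute at most
\[
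\frac{6\log|\Pi|}\lambda+(12\lambda+8)\sum_{e\in\calU}\frac{\mu(e)\alpha_t(e)}{k_t(e)}
\]
to $\beta_t$. On $\calU$ we have $(12\lambda+8)/k_t(e)\le40\lambda/(k_t(e)+\lambda)$.
The pairs in $\calB_t$ contribute at most $\rho_t$. Every other pair has $k_t(e)<\lambda$, and so $I(e)\le1\le2\lambda/(k_t(e)+\lambda)$. Altogether,
\begin{equation}\label{eq:oneround}
\beta_t\le\frac{6\log|\Pi|}\lambda+40\lambda\sum_e\frac{\mu(e)\alpha_t(e)}{k_t(e)+1}+\rho_t.
\end{equation}

\emph{Step 4: summing over episodes.}
Fix $e$ and a value $w$. Along the episodes with $w_t(e)=w$, the count $k_t(e)$ is the running sum of the numbers $\alpha_t(e)\in[0,1]$.
Since $x\le2\log(1+x)$ on $[0,1]$,
\[
\sum_{t:\,w_t(e)=w}\frac{\alpha_t(e)}{k_t(e)+1}
\le2\sum_{t:\,w_t(e)=w}\log\frac{k_t(e)+\alpha_t(e)+1}{k_t(e)+1}\le2\log(1+T).
\]
There are at most $2+\log_2T$ values of $w$. Hence \eqref{eq:oneround} gives, for every $\lambda\ge1$,
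\[
\sum_{t=1}^n\beta_t\lesssim\frac{n\iota}\lambda+\lambda C\Lambda^2+\sum_{t=1}^n\rho_t.
\]
If $n\ge C\Lambda^2$, take $\lambda=\sqrt{n\iota/C}/\Lambda\ge1$.
Otherwise, \eqref{eq:influence} gives $\beta_t\le\sum_e\mu(e)g_t(e)=1$, so the sum is at most $n\le\Lambda\sqrt{Cn}$.
\end{proof}

Proposition~\ref{prop:master} follows by substituting Lemmas~\ref{lem:bias1}--\ref{lem:stab} into \eqref{eq:decomp} and using \eqref{eq:rho} together with $1\le\iota/\gamma$.
Corollary~\ref{cor:cb} and Theorem~\ref{thm:gen} are derived from Theorem~\ref{thm:known} in Appendix~\ref{app:main}.

\section{Unknown transitions and linear-mixture MDPs}\label{sec:lm}
We now assume that $P$ is unknown and cannot be simulated, while $P_0$ remains available.
We run Algorithm~\ref{alg} in an estimated model. The bonus $b_t(\pi)$ in Proposition~\ref{prop:master} compensates for the error of that model along the comparator's trajectories, so only the error along the learner's trajectories remains.
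Trading coverage against squared Hellinger error in this way follows \citet{foster21}.

Let $\mathbb P^\pi_{P'}$ be the distribution of a trajectory of $\pi\in\Pi$ under a kernel $P'$. If the estimate in episode $t$ is $\widehat P_t$, put
\[
D_t^2=\E_{\pi\sim\pi_t}\bigl[\Hel^2(\mathbb P^\pi_P,\mathbb P^\pi_{\widehat P_t})\bigr].
\]
A \emph{$(J,E)$-estimator} divides time into epochs and outputs one kernel for each epoch, making both choices from past trajectories. For any learner, it guarantees with probability at least $1-\delta$ that there are at most $J$ epochs and that $\sum_{t\le T}D_t^2\le E$.

\begin{theorem}\label{thm:unknown}
Suppose that every output of a $(J,E)$-estimator satisfies Assumption~\ref{ass:access} with constant $C$. Let $\Gamma=E+J\log(3|\Pi|T/\delta)$ and assume $C\Gamma\le T$.
In each epoch, run a new copy of Algorithm~\ref{alg} with the current estimate as its model, the losses $\ell_t/(4H)$, confidence parameter $\delta/T$, and $\gamma=\sqrt{\Gamma/(CT)}$.
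Then, with probability at least $1-4\delta$,
\[
\Reg_T\lesssim H^2\sqrt{CT\Gamma}\,\log(3T).
\]
\end{theorem}
When $C\Gamma>T$, the bound holds trivially for any algorithm. We apply the theorem to the following model.

\begin{assumption}[Linear-mixture transitions]\label{ass:lm}
There are known features $\phi(s'\mid s,a)\in\R^d$ and a known compact convex set $\Theta\subset\R^d$ with the following properties. For each $\theta\in\Theta$, the formula $P_\theta(s'\mid s,a)=\ip{\phi(s'\mid s,a),\theta}$ defines a kernel that satisfies Assumption~\ref{ass:access} with constant $C$. Moreover, $P=P_{\theta^\star}$ for some $\theta^\star\in\Theta$.
\end{assumption}
Here $d$ is the total number of parameters over all layers.

Our estimator is a center-of-gravity method with likelihood cuts. Put $\Theta_1=\Theta$ and
\[
B=\log(8T/\delta)+d\log(2HT).
\]
In epoch $j$, output $P_{\theta_j}$, where $\theta_j$ is the centroid of $\Theta_j$.
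Let $L(\theta)$ be the product of $P_\theta(s'\mid s,a)$ over the transitions observed so far in this epoch, and let
\[
\mathcal K=\Bigl\{\theta\in\Theta:L(\theta)\ge\exp(-B)\max_{\theta'\in\Theta}L(\theta')\Bigr\}.
\]
End the epoch after the first episode at which $\theta_j\notin\mathcal K$, and set $\Theta_{j+1}=\Theta_j\cap\mathcal K$.
Volumes and centroids are taken in the affine hull of $\Theta$. If the intersection has volume zero, keep $\Theta_j$ instead.

\begin{lemma}\label{lem:est}
Under Assumption~\ref{ass:lm}, this is a $(J,E)$-estimator with $J=1+3d\log(2HT)$ and $E=3BJ$.
\end{lemma}

Substituting these values into Theorem~\ref{thm:unknown} gives our last result. The proofs of the theorem and the lemma are in Appendix~\ref{app:lm}.

\begin{theorem}\label{thm:lm}
Under Assumption~\ref{ass:lm}, the resulting algorithm satisfies, with probability at least $1-4\delta$,
\[
\Reg_T=\tilO\Bigl(H^2\sqrt{CTd\,(d+\log|\Pi|)}\Bigr),
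\]
where $\tilO$ hides powers of $\log(3HT/\delta)$.
\end{theorem}
The estimator involves only convex problems in $\R^d$, because $\log L$ is concave.
Approximate centroids, which can be computed by random walks \citep{bertsimas04}, can be used at the cost of a constant factor in $J$.

\section{Conclusion}
Resampling the history with importance-weighted pseudo-losses turns an offline policy optimizer into an algorithm with $\sqrt T$ regret under adversarial losses and bandit feedback.
The bound is optimal up to logarithmic factors for known transitions, for a generative model, and for contextual bandits with i.i.d.\ contexts.

Several questions remain. Our algorithm needs samples from the context distribution, or from one that dominates it, and we do not know whether the observed contexts alone suffice.
It makes about $\sqrt{CT}$ oracle calls per episode.
For unknown transitions, we do not claim that the dependence on $H$ and $d$ is optimal, and it would be useful to allow estimators that change in every episode.

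\appendix
\section{Proofs deferred from Section~\ref{sec:algorithm}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:bias1}]
By \eqref{eq:concave} and the monotonicity of $\Psi$,
\[
0\le z_t(e)\le\frac{g_t(e)}{f_t(e)+\gamma},\qquad
z_t(e)\ge\frac{\ell_t(e)}{f_t(e)+\gamma}\Bigl(g_t(e)-\bE\bigl[I(c_t,e,w_t(e))\bigr]\Bigr).
\]
Since $p^{\pi_t}=\mu f_t$, the second inequality and \eqref{eq:ownbonus} imply
\[
\ip{p^{\pi_t},z_t}\ge\ip{\mu g_t\alpha_t,\ell_t}-\beta_t\ge\ip{\mu g_t,\ell_t}-2\gamma C-\rho_t-\beta_t.
\]
Let $\bar z_t(e)=z_t(e)\ind\{e\notin\calB_t\}$. This function is $\calG_t$-measurable, takes values in $[0,2]$, and is at most $z_t$.
Because $p^{\pi_t}(e)z_t(e)\le\mu(e)$, we have $\ip{p^{\pi_t},\bar z_t}\ge\ip{p^{\pi_t},z_t}-\rho_t$.
Moreover,
\[
\ip{p^{\pi_t}-r_t,\bar z_t}\le2\TV(p^{\pi_t},r_t)\le2\sqrt{\varepsilon_t}\le\gamma+\varepsilon_t/\gamma.
\]
Combining these bounds gives
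\[
\ip{p^{\pi_t},\ell_t}-z_t(e_t)\le Y_t+\beta_t+2\rho_t+2\gamma C+\gamma+\frac{\varepsilon_t}\gamma,
\]
where
\[
Y_t=\ip{p^{\pi_t}-\mu g_t,\ell_t}+\bigl(\ip{r_t,\bar z_t}-\bar z_t(e_t)\bigr).
\]
The first part of $Y_t$ has mean zero given $\calF_t$, and the second has mean zero given $\calG_t$. Also $|Y_t|\le3$.
By Lemma~\ref{lem:conc}(b) with $\eta=\gamma$, with probability at least $1-\delta$ we have $\sum_{t\le n}Y_t\le9\gamma n/2+\iota/\gamma$ for all $n$. The claim follows since $C\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias2}]
Fix $\pi$ and put $\eta=\gamma/6$. Let $u_t=\ell_tf^\pi/(f_t+\gamma)$, so that $0\le u_t\le1/\gamma$ and $\ip{f^\pi,\widehat\ell_t}=u_t(e_t)$. From $p^{\pi_t}=\mu f_t$ we get
\[
\ip{p^{\pi_t},u_t}\le\ip{p^\pi,\ell_t},\qquad\ip{p^{\pi_t},u_t^2}\le b_t(\pi)/\gamma.
\]
For numbers $r,p\ge0$ and $x>0$, we have $r\le(1+x)p+(1+1/x)(\sqrt r-\sqrt p)^2$.
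For $0<u\le1/\gamma$, apply this with $x=\eta u$ and with $x=1$ to obtain
\[
ru\le p(u+\eta u^2)+\frac7\gamma(\sqrt r-\sqrt p)^2,\qquad
\eta ru^2\le2\eta pu^2+\frac1\gamma(\sqrt r-\sqrt p)^2.
\]
Both inequalities also hold for $u=0$. Adding them and summing over $e$ yields
\[
\ip{r_t,u_t+\eta u_t^2}\le U_t:=\ip{p^\pi,\ell_t}+\frac{b_t(\pi)}2+\frac{8\varepsilon_t}\gamma.
\]
Since $\eta u_t\le1$, it follows that
\[
\E\bigl[\exp(\eta u_t(e_t))\mid\calG_t\bigr]\le1+\eta\ip{r_t,u_t+\eta u_t^2}\le\exp(\eta U_t).
\]
Thus $\exp\bigl(\eta\sum_{t\le n}(u_t(e_t)-U_t)\bigr)$ is a supermartingale.
Apply Lemma~\ref{lem:conc}(a) with failure probability $\delta/|\Pi|$ and take a union bound over $\pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cb}]
(a) Assumption~\ref{ass:access} holds with $C=A$. For each $\pi$, the variables
\[
\ell_t(s_t,a_t)-\ell_t(s_t,\pi(s_t))-\bigl(V^{\pi_t}(\ell_t)-V^\pi(\ell_t)\bigr)
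\]
are martingale differences bounded by $2$.
Lemma~\ref{lem:conc}(b) with $\eta=\sqrt{\iota/T}$ and a union bound over $\Pi$ give $R_T\le\Reg_T+3\sqrt{T\iota}$ with probability at least $1-\delta$. Now apply Theorem~\ref{thm:known}.

(b) We use a rejection-sampling coupling, as in \citet{haghtalab21}. We may assume $\iota\le T$.
Run Algorithm~\ref{alg} for $T'=\lceil8T/\sigma\rceil$ virtual rounds, and declare each round active independently with probability $\sigma$.
In an active round, play the next real round with the current mixture. In an inactive round, or once the real rounds are over, set the loss estimate to zero.
By Lemma~\ref{lem:conc}(c), there are at least $T$ active rounds with probability at least $1-\exp(-T)\ge1-\delta$. If there are fewer, play the remaining real rounds arbitrarily.

Compare this with the following instance of (a), whose contexts are i.i.d.\ from $P_0$.
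In virtual round $i$, let $t$ be one plus the number of earlier active rounds. The adversary draws $\upsilon_i$ uniformly from $[0,1]$ and uses the loss
\[
(s,a)\mapsto\ell_t(s,a)\,\ind\{\upsilon_iP_0(s)\le\sigma P_{0,t}(s)\},
\]
or the zero loss if $t>T$. Call the round active if the indicator equals one at the realized context.

While $t\le T$, a round is active with probability $\sigma$ given the past and the learner's mixture. Given that it is active, its context has distribution $P_{0,t}$.
In an inactive round the loss estimate is zero, so the algorithm makes no use of the context.
The two experiments therefore induce the same law on the mixtures and on the real rounds.
Inactive rounds contribute zero realized loss to the learner and to every policy. Hence $R_T$ equals the realized regret of the virtual instance whenever there are at least $T$ active rounds. Part (a) with horizon $T'$ completes the proof.
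\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\omega$ be a random deterministic MDP. Its initial state is drawn from $P_0$, and the successor of each pair $(s,a)$ is drawn from $P(\cdot\mid s,a)$, all independently.
Consider the augmented MDP that draws $\omega$ at the start, has states $(\omega,s)$, and moves according to $\omega$.
Policies and losses ignore $\omega$, so all values, and hence the regret, are unchanged. In this MDP, take
\[
\mu(\omega,e)=\frac{\Pr(\omega)}H\,\ind\{\text{some }\pi\in\Pi\text{ visits }e\text{ in }\omega\}.
\]
Then $f^\pi(\omega,e)=\ind\{\pi\text{ visits }e\text{ in }\omega\}$ and $\sum\mu\le\mathfrak C(\Pi)$.
Item (i) of Assumption~\ref{ass:access} is provided by the generative model, item (ii) by one rollout in $\omega$, and item (iii) by the policy search oracle.

It remains to turn a real episode into an augmented one. Let $\omega$ agree with the observed initial state and transitions, and draw its other entries from the generative model.
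A trajectory visits each pair at most once, and which pair it visits next depends only on the entries already revealed.
Thus $\omega$ has the product law above, independently of the executed policy, and the observed trajectory is the trajectory of that policy in $\omega$.
Entries of every $\omega$ can be drawn when first queried and then stored, which does not change their joint law. Theorem~\ref{thm:known} now applies.
\end{proof}

\section{Proofs deferred from Section~\ref{sec:lm}}\label{app:lm}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Fix an epoch with model $\widehat P$. Let $p^\pi$, $\mu$ and $\widehat V^\pi$ refer to $\widehat P$, and let $V^\pi$ refer to $P$.
Data processing and joint convexity of $\Hel^2$ give $\varepsilon_t\le D_t^2$. Therefore
\begin{equation}\label{eq:learner}
V^{\pi_t}(\ell_t)-\widehat V^{\pi_t}(\ell_t)=H\ip{r_t-p^{\pi_t},\ell_t}\le HD_t\le H\bigl(\gamma+D_t^2/\gamma\bigr).
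\end{equation}

Next, let $\Delta(e)=\TV(P(\cdot\mid e),\widehat P(\cdot\mid e))$.
Fix a layer, and let $q$ and $\widehat q$ be the distributions of the pair that $\pi_t$ visits in this layer under $P$ and $\widehat P$.
Write $q\otimes P$ for the joint law of that pair and the next state. The triangle inequality and data processing give
\[
\Hel(\widehat q\otimes\widehat P,\widehat q\otimes P)\le\Hel(\widehat q\otimes\widehat P,q\otimes P)+\Hel(q,\widehat q)\le2D_t.
\]
The square of the left side is at least $\ip{\widehat q,\Delta^2}$. Averaging over layers yields $\ip{\mu f_t,\Delta^2}\le4D_t^2$.

Since $\Delta\le1$ and $f_t\Delta\le\gamma+f_t^2\Delta^2/(4\gamma)$, we have pointwise
\[
\Delta=\frac{\gamma\Delta+f_t\Delta}{f_t+\gamma}\le\frac{2\gamma}{f_t+\gamma}+\frac{f_t\Delta^2}{4\gamma}.
\]
The difference $\widehat V^\pi(\ell_t)-V^\pi(\ell_t)$ telescopes into one-step model errors weighted by the occupancy $Hp^\pi$ under $\widehat P$. The error at $e$ is at most $H\Delta(e)$, because true values lie in $[0,H]$. Using $p^\pi\le\mu$, we obtain for every $\pi\in\Pi$
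\begin{equation}\label{eq:comparator}
\widehat V^\pi(\ell_t)-V^\pi(\ell_t)\le H^2\ip{p^\pi,\Delta}\le2H^2b_t(\pi)+\frac{H^2D_t^2}\gamma.
\end{equation}

Apply Proposition~\ref{prop:master} conditionally on the history at the start of the epoch. It holds for all $n$ at once, and hence for the random length $n$ of the epoch.
For the rescaled losses, $\ip{p^\pi,\ell_t/(4H)}=\widehat V^\pi(\ell_t)/(4H^2)$.
Multiplying the proposition by $4H^2$ puts $2H^2\sum_tb_t(\pi)$ on its left side, which absorbs the first term in \eqref{eq:comparator}.
Adding \eqref{eq:learner} and \eqref{eq:comparator}, and writing $\iota'=\log(3|\Pi|T/\delta)$, we get
\[
\sum_{t\in\text{epoch}}\bigl(V^{\pi_t}(\ell_t)-V^\pi(\ell_t)\bigr)
\lesssim H^2\Bigl(\Lambda\sqrt{Cn\iota'}+\gamma Cn+\frac1\gamma\Bigl(\iota'+\sum_{t\in\text{epoch}}D_t^2\Bigr)\Bigr).
\]
There are at most $T$ epochs, so this holds for all of them with probability at least $1-3\delta$.
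On the success event of the estimator, summing over epochs and applying the Cauchy--Schwarz inequality gives
\[
\Reg_T\lesssim H^2\bigl(\Lambda\sqrt{CTJ\iota'}+\gamma CT+\Gamma/\gamma\bigr).
\]
The choice of $\gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
If $\Theta$ is a single point, there is nothing to prove.
Let $\zeta=1/(2HT)$ and $\delta'=\delta/(2T)$, so that $\exp(-B)=\delta'\zeta^d/4$.
For $\theta\in\Theta$, the set $N(\theta)=(1-\zeta)\theta+\zeta\Theta$ lies in $\Theta$ and has at least a $\zeta^d$ fraction of its volume.
Every $\theta'\in N(\theta)$ satisfies $P_{\theta'}\ge(1-\zeta)P_\theta$, and hence
\[
L(\theta')\ge(1-\zeta)^{HT}L(\theta)\ge L(\theta)/2.
\]
In particular, the average $\bar L$ of $L$ over $\Theta$ is at least $\zeta^d\max_\Theta L/2$.

Within epoch $j$, both
\[
\frac{\bar L}{L(\theta^\star)}\qquad\text{and}\qquad
\sqrt{\frac{L(\theta_j)}{L(\theta^\star)}}\;\exp\Bigl(\frac12\sum_tD_t^2\Bigr)
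\]
are nonnegative supermartingales that start at one, where the sum runs over the completed episodes of the epoch.
For the second process, the square root of the likelihood ratio of episode $t$ has mean $1-D_t^2/2\le\exp(-D_t^2/2)$ given $\calG_t$.
By Lemma~\ref{lem:conc}(a) and a union bound, with probability at least $1-\delta$ neither process exceeds $1/\delta'$ in any epoch. We work on this event.

For $\theta\in N(\theta^\star)$, we have
\[
L(\theta)\ge L(\theta^\star)/2\ge\delta'\bar L/2\ge\exp(-B)\max_\Theta L.
\]
Hence $N(\theta^\star)\subseteq\Theta_j$ for every $j$.
The set $\mathcal K$ is convex because $L$ is log-concave. Thus $\Theta_{j+1}$ is a convex subset of $\Theta_j$ that omits its centroid, and it lies in a half-space whose boundary passes through that centroid.
By the theorem of \citet{grunbaum60}, such a half-space contains at most a $1-\exp(-1)$ fraction of the volume of a convex body.
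The volume fraction never falls below $\zeta^d$, so at most $3d\log(2HT)$ epochs are completed.

Finally, before the last episode of epoch $j$ we have $\theta_j\in\mathcal K$, and so $L(\theta_j)\ge\exp(-B)L(\theta^\star)$.
The bound on the second supermartingale gives $\sum_tD_t^2\le B+2\log(1/\delta')$ up to that time. The last episode adds at most $2$. Each epoch therefore contributes at most $3B$.
\end{proof}

\section{Concentration inequalities}
We use the following standard results.
\begin{lemma}\label{lem:conc}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] (Ville.) A nonnegative supermartingale that starts at one ever exceeds $1/\delta$ with probability at most $\delta$.
\item[(b)] (Azuma--Hoeffding, uniformly in time.) Let $Y_t$ be martingale differences with $|Y_t|\le R$, and let $\eta>0$. With probability at least $1-\delta$, for all $n$,
\[
\sum_{t=1}^nY_t\le\frac{\eta R^2n}2+\frac{\log(1/\delta)}\eta.
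\]
\item[(c)] (Chernoff.) A sum of independent $[0,1]$-valued variables with expectation $m$ is smaller than $m/2$ with probability at most $\exp(-m/8)$.
\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2012)]{agarwal12} A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
\bibitem[Agarwal et~al.(2014)]{agarwal14} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
\bibitem[Auer et~al.(2002)]{auer02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. SIAM J.\ Comput., 2002.
\bibitem[Banihashem et~al.(2023)]{banihashem23} K.~Banihashem, M.~Hajiaghayi, S.~Shin, and M.~Springer. An improved relaxation for oracle-efficient adversarial contextual bandits. NeurIPS, 2023.
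\bibitem[Bertsimas and Vempala(2004)]{bertsimas04} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. J.\ ACM, 2004.
\bibitem[Block et~al.(2022)]{block22} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.
\bibitem[Dud\'ik et~al.(2011)]{dudik11} M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin, and T.~Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
\bibitem[Eldowa et~al.(2024)]{eldowa24} K.~Eldowa, N.~Cesa-Bianchi, A.~M. Metelli, and M.~Restelli. Information capacity regret bounds for bandits with mediator feedback. JMLR, 2024.
\bibitem[Foster et~al.(2021)]{foster21} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Gr\"unbaum(1960)]{grunbaum60} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J.\ Math., 1960.
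\bibitem[Haghtalab et~al.(2021)]{haghtalab21} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.
\bibitem[Haghtalab et~al.(2022)]{haghtalab22} N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang. Oracle-efficient online learning for smoothed adversaries. NeurIPS, 2022.
\bibitem[Hazan and Koren(2016)]{hazan16} E.~Hazan and T.~Koren. The computational power of optimization in online learning. STOC, 2016.
\bibitem[Jia et~al.(2023)]{jia23} Z.~Jia, G.~Li, A.~Rakhlin, A.~Sekhari, and N.~Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
\bibitem[Jin et~al.(2020)]{jin20} C.~Jin, T.~Jin, H.~Luo, S.~Sra, and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.
\bibitem[Kalai and Vempala(2005)]{kalai05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. J.\ Comput.\ Syst.\ Sci., 2005.
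\bibitem[Kearns et~al.(1999)]{kearns99} M.~Kearns, Y.~Mansour, and A.~Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
\bibitem[Kulkarni et~al.(2026)]{kulkarni26} A.~Kulkarni, K.~Nguyen, W.~Chang, and Y.~Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
\bibitem[Kveton et~al.(2019)]{kveton19} B.~Kveton, C.~Szepesv\'ari, S.~Vaswani, Z.~Wen, T.~Lattimore, and M.~Ghavamzadeh. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. ICML, 2019.
\bibitem[Li et~al.(2024)]{li24} L.-F. Li, P.~Zhao, and Z.-H. Zhou. Improved algorithm for adversarial linear mixture MDPs with bandit feedback and unknown transition. AISTATS, 2024.
\bibitem[Li and Tsuchiya(2026a)]{li26a} M.~Li and T.~Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.
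\bibitem[Li and Tsuchiya(2026b)]{li26b} M.~Li and T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\bibitem[Liu et~al.(2024)]{liu24} H.~Liu, Z.~Mhammedi, C.-Y. Wei, and J.~Zimmert. Beating adversarial low-rank MDPs with unknown transition and bandit feedback. NeurIPS, 2024.
\bibitem[Liu et~al.(2026)]{liu26} H.~Liu, C.-Y. Wei, and H.~Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
\bibitem[Luo et~al.(2021)]{luo21} H.~Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS, 2021.
\bibitem[Neu(2015)]{neu15} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
\bibitem[Ng and Jordan(2000)]{ng00} A.~Ng and M.~Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. UAI, 2000.
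\bibitem[Rakhlin and Sridharan(2016)]{rakhlin16} A.~Rakhlin and K.~Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. ICML, 2016.
\bibitem[Syrgkanis et~al.(2016)]{syrgkanis16} V.~Syrgkanis, H.~Luo, A.~Krishnamurthy, and R.~Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. NeurIPS, 2016.
\bibitem[van Erven et~al.(2014)]{vanerven14} T.~van Erven, W.~Kot{\l}owski, and M.~Warmuth. Follow the leader with dropout perturbations. COLT, 2014.
\bibitem[Xie et~al.(2023)]{xie23} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, and S.~Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
\bibitem[Zhang(2026)]{zhang26} M.~Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
\bibitem[Zimin and Neu(2013)]{zimin13} A.~Zimin and G.~Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.
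\end{thebibliography}
\end{document}
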